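# The Limits of Polyhedral Domains for Abstract Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Abstract Neural Network (ANN) over-approximates a deep network by merging nodes and replacing each weight matrix with an element of an abstract domain. Sotoudeh and Thakur proved this construction sound for octagons, polyhedra and other relational domains. We determine how much precision such domains can provide at a given size. When the merged groups have bounded size, a weight set described by $N$ linear inequalities improves on one simple baseline by a factor of at most $O(\log N)$. This holds on every layer and allows arbitrary auxiliary variables. Without auxiliary variables the factor is $O(\sqrt{\log N})$. Both bounds are optimal. For Walsh layers and random layers we find the whole trade-off between size and precision, up to constants. We also give a semidefinite weight set of polynomial size that is within a constant factor of the best possible precision on every layer.

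## 1 Introduction

Verifying a Deep Neural Network (DNN) is NP-hard [1], which makes it attractive to verify a smaller network that over-approximates it. Prabhakar and Rahimi Afzal [2] obtain such a network by merging nodes and labelling edges with intervals. Sotoudeh and Thakur [3] generalize this construction. Their layer-wise algorithm forms the set of all *mergings* of a weight matrix and abstracts it in a domain of the user's choice.

The reason to choose a domain other than intervals is precision, but the results of [3] concern soundness. The most precise convex choice is the hull of exponentially many mergings. It is natural to hope that a well-chosen polyhedron of modest size keeps most of its precision.

We show that this hope fails when two adjacent layers are merged. On every layer, $N$ inequalities gain at most a factor $O(\log N)$ over a baseline, which is a zonotope when nodes are merged in pairs. The bound is unconditional, and the inequalities may be tailored to the layer at any computational cost.

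The table gives the least possible error for two kinds of layer, each with $k$ pairs of nodes on either side. Here $N\ge k^4$ and $s=\min(\log N,k)$. Every entry is tight up to an absolute constant.

| Weight set | Walsh layer | Random layer |
|---|---|---|
| Intervals, octagons, baseline | $k^2$ | $k^2$ |
| $N$ inequalities on the weights | $k^2/\sqrt s$ | $k^2/\sqrt s$ |
| $N$ inequalities with auxiliary variables | $k^2/\min(s,\sqrt k)$ | $k^2/\sqrt{s\log(2k/s)}$ |
| Semidefinite, of polynomial size | $k^{3/2}$ | $k^{3/2}$ |
| Hull of all mergings | $k^{3/2}$ | $k^{3/2}$ |

Thus a factor of order $\sqrt k$ is available over intervals. Polyhedra of polynomial size recover a factor of order $\log k$, and one semidefinite constraint recovers all of it.

**Outline.** Section 2 gives an example. Section 3 recalls mergings, and Section 4 defines size and error. Section 5 presents the baseline and the semidefinite abstraction, and states the lower bound. Section 6 treats Walsh and random layers. Section 7 proves the lower bound. Sections 8 and 9 discuss related and future work. The remaining proofs are in the appendices.

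## 2 Motivation

Let $\sigma$ be a $k\times k$ matrix of signs. The function $D(x)=\|\sigma x\|_1$ is computed by the ReLU network with weight matrices
$$
I_k\otimes\begin{bmatrix}1\\-1\end{bmatrix},\qquad
\sigma\otimes\begin{bmatrix}1&-1\\-1&1\end{bmatrix},\qquad
\begin{bmatrix}1&\cdots&1\end{bmatrix}.
$$
Its hidden nodes come in pairs, $\mathrm{ReLU}(\pm x_j)$ and $\mathrm{ReLU}(\pm(\sigma x)_i)$. Suppose we merge each pair and want to bound the output on $[-1,1]^k$.

The first matrix becomes a diagonal of intervals $[-1,1]$, and the last becomes a row of 2s. Intervals represent both exactly. The middle matrix becomes a set $Q$ containing every matrix $(2\sigma_{ij}\xi_i\zeta_j)_{ij}$ with $\xi,\zeta\in\{\pm1\}^k$. The supremum of the ANN's outputs is
$$
U(Q)=2\sup\{u^THv: H\in Q,\ u,v\in[0,1]^k\}.
$$

Take $\sigma=\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$. Intervals give $U=16$. So do octagons, because any two entries of the middle matrix can take any two signs. Polyhedra find constraints such as $H_{11}+H_{12}+H_{21}+H_{22}\le4$ and give $U=8$.

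For the $k\times k$ Kronecker power of this matrix, intervals and octagons give $4k^2$, while polyhedra give at most $4k^{3/2}$. Our question is how many inequalities are needed to reach each value in between.

## 3 Preliminaries

Logarithms are binary, and $c,C$ denote positive absolute constants that may change from line to line. The entrywise product is $\circ$. For a matrix $A$, we write $\|A\|$ for the spectral norm, $|A|_1=\sum_{ij}|A_{ij}|$, and $\|A\|_{\infty\to1}$ for the maximum of $u^TAv$ over sign vectors.

### 3.1 Mergings

A *layer* is a matrix $M$ with at most $n$ rows and $n$ columns, together with partitions of its rows into groups $P_1,\dots,P_k$ and of its columns into groups $P'_1,\dots,P'_{k'}$. Every group has at most $g$ nodes, where $g\ge2$. Put $W_{ab}=|P'_j|M_{ab}$ for $b\in P'_j$, and define
$$
\Psi(X)_{ij}=\sum_{a\in P_i,\ b\in P'_j}W_{ab}X_{ab}.
$$

**Definition 1.** A *merging* is a matrix $\Psi(xy^T)$, where $x$ and $y$ are non-negative and sum to one on each group. It is *binary* if $x$ and $y$ are 0/1 vectors. The set of binary mergings is $S$.

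These are the column-scaled mergings of [3]. By bilinearity, they all lie in $\operatorname{conv}S$. The algorithm of [3] replaces $M$ by an abstract element containing all mergings, and its soundness proof uses no other property of that element.

### 3.2 Standard Inequalities

We use the following published facts.

**Khintchine's inequalities** [4]. For independent uniform signs $\epsilon_j$, the sum $Y=\sum_jw_j\epsilon_j$ satisfies $\mathbb E|Y|\ge\|w\|_2/\sqrt2$ and $(\mathbb E|Y|^p)^{1/p}\le\sqrt p\,\|w\|_2$ for $p\ge2$. Applying the first to the rows $A_i$ of a matrix gives Littlewood's inequality
$$
\sum_i\|A_i\|_2\le\sqrt2\,\|A\|_{\infty\to1}.\tag{1}
$$

**Grothendieck's inequality** (see [5]). For vectors $x_a,y_b$ of Euclidean norm at most one, $\sum_{ab}A_{ab}\langle x_a,y_b\rangle\le2\|A\|_{\infty\to1}$.

**Sheppard's formula** [6]. If two jointly Gaussian standard variables have correlation $\rho$, the product of their signs has mean $(2/\pi)\arcsin\rho$.

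**The net bound** [7]. If a random $n_1\times n_2$ matrix satisfies $\Pr[x^TXy>\lambda]\le e^{-\lambda^2/2}$ for all unit $x,y$, then $\Pr[\|X\|>2\lambda]\le9^{n_1+n_2}e^{-\lambda^2/2}$.

## 4 Size and Error of Weight Sets

**Definition 2.** A *cover* of a layer is a convex set $Q\supseteq S$. It has *size* $N$ if it is an affine image of a set defined by at most $N$ linear inequalities and any number of linear equations. It is *direct* if these constraints use only the entries of the merged matrix as variables. We always assume $N\ge2$.

Intervals, octagons and template polyhedra give direct covers. A zonotope with $r$ generators has size $2r$, and the hull of $r$ points has size $r$. We do not require a Galois connection, so our lower bounds apply however the cover is chosen.

**Definition 3.** The *error* of a set of matrices is
$$
\operatorname{err}(Q)=\sup\{\|Hv-H'v\|_1:\ H,H'\in Q,\ v\in[0,1]^{k'}\}.
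$$

This is the largest uncertainty that the abstract layer creates from one known activation vector. We have $\operatorname{err}(S)=\operatorname{err}(\operatorname{conv}S)$, and no set containing the mergings has smaller error, even if it is not convex.

The next definition isolates the part of a merging that depends jointly on the choices in both layers.

**Definition 4.** A *selection* chooses nodes $a_i^+,a_i^-\in P_i$ and $b_j^+,b_j^-\in P'_j$, not necessarily distinct, for all $i,j$. Its *interaction matrix* is
$$
m_{ij}=\tfrac14\bigl(W_{a_i^+b_j^+}-W_{a_i^+b_j^-}-W_{a_i^-b_j^+}+W_{a_i^-b_j^-}\bigr).
$$

Sign vectors $\xi,\zeta$ specify a binary merging among the selected nodes. Let $H_0$ be the mean of these mergings. Averaging those for $(\xi,\zeta)$ and $(-\xi,-\zeta)$ shows that every cover satisfies
$$
H_0\in Q\quad\text{and}\quad H_0+m\circ\xi\zeta^T\in Q.\tag{2}
$$
Splitting $v$ into its positive and negative parts also gives
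$$
|u^T(H-H_0)v|\le2\operatorname{err}(Q)\quad\text{for }H\in Q\text{ and sign vectors }u,v.\tag{3}
$$

**Example 1.** Two distinct entries of $\xi\zeta^T$ take all four sign patterns. Since an octagon constraint involves at most two entries, the octagon hull of $S$ contains $H_0+m\circ X$ for every $X$ with entries in $[-1,1]$. Its error is therefore at least $2|m|_1$.

## 5 Abstractions of Polynomial Size

Let $\bar x,\bar y$ be uniform on each group, and put $\bar H=\Psi(\bar x\bar y^T)$. Let $\Pi,\Pi'$ be the orthogonal projections that subtract group means on the row and column sides. With $x,y$ ranging as in Definition 1, define
$$
\mathrm{Row}=\{\Psi((x-\bar x)\bar y^T)\},\quad
\mathrm{Col}=\{\Psi(\bar x(y-\bar y)^T)\},\quad
\Phi(X)=\tfrac14\Psi(\Pi X\Pi').
$$
For binary $x$ we have $x=\bar x+\Pi\xi/2$, where $\xi=2x-\mathbf1$ is a sign vector. The same holds for $y$. Expanding $\Psi(xy^T)$ shows that
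$$
Q(\mathcal X)=\bar H+\mathrm{Row}+\mathrm{Col}+\Phi(\mathcal X)
$$
is a cover whenever $\mathcal X$ is convex and contains all rank-one sign matrices.

### 5.1 The Baseline

**Definition 5.** The *baseline* is $Z=Q(\mathcal X)$, where $\mathcal X$ consists of all matrices with entries in $[-1,1]$.

The baseline has size $2n^2+2n$ and is a zonotope when $g=2$. If only one side of the layer is merged, it equals $\operatorname{conv}S$. Otherwise it treats the interactions as unrelated intervals. Our main theorem limits how much any polyhedron can gain by relating them.

**Theorem 1.** *For every layer and every cover $Q$ of size $N$,*
$$
\operatorname{err}(Q)\ge\frac{c\,\operatorname{err}(Z)}{g^2\log N}.
$$
*If $Q$ is direct, then $\log N$ can be replaced by $\sqrt{\log N}$.*

The proof is in Section 7.

### 5.2 A Semidefinite Abstraction

**Definition 6.** Let $\mathcal E$ be the set of upper-right blocks $X$, of the same shape as $M$, of positive semidefinite matrices $\left[\begin{smallmatrix}*&X\\X^T&*\end{smallmatrix}\right]$ with unit diagonal. The *semidefinite cover* is $Q(\mathcal E)$.

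Its description has at most $2n$ linear inequalities and one semidefinite constraint of order at most $2n$. It can be written down without enumerating mergings.

**Theorem 2.** *With $\lambda=2+2(g-1)^2$, every layer satisfies*
$$
\operatorname{conv}S\subseteq Q(\mathcal E)\subseteq\bar H+\lambda(\operatorname{conv}S-\bar H).
$$
*In particular, $\operatorname{err}(Q(\mathcal E))\le4\operatorname{err}(S)$ when nodes are merged in pairs.*

*Proof.* See Appendix A.

## 6 Instantiations and Examples

Let $e(N)$ be the infimum of the errors of covers of size $N$. Let $e_0(N)$ be the same for direct covers. In this section $k$ is sufficiently large, $N\ge k^4$, and $s=\min(\log N,k)$.

### 6.1 Walsh Layers

For $k$ a power of two, let $\sigma_k$ be the $k\times k$ Kronecker power of $\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$. The *Walsh layer* is the middle layer of Section 2 with $\sigma=\sigma_k$. Its interval hull, octagon hull and baseline all equal $[-2,2]^{k\times k}$, which has error $4k^2$.

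**Theorem 3.** *For the Walsh layer, $\operatorname{err}(S)=\Theta(k^{3/2})$ and*
$$
e(N)=\Theta\!\left(\frac{k^2}{\min(s,\sqrt k)}\right),\qquad e_0(N)=\Theta\!\left(\frac{k^2}{\sqrt s}\right).
$$

Both dependences on $N$ in Theorem 1 are therefore optimal. The error of this layer also determines what can be proved about the whole network.

**Corollary 1.** *The maximum of $D(x)=\|\sigma_kx\|_1$ on $[-1,1]^k$ is at most $k^{3/2}$. The ANN of Section 2 with the semidefinite cover proves $D\le8k^{3/2}$. The best bound provable with a cover of size $N$ is $\Theta(k^2/\min(s,\sqrt k))$. Hence a bound of order $k^{3/2}$ requires size $2^{\Omega(\sqrt k)}$.*

*Proof.* Both statements are proved in Appendix C.

### 6.2 Random Layers

The loss also occurs on typical layers, and no choice of pairs avoids it.

**Theorem 4.** *Let $M$ be a $2k\times2k$ matrix of independent uniform signs, with its rows and columns paired in a fixed way. With probability $1-o(1)$, we have $\operatorname{err}(S)=\Theta(k^{3/2})$ and, for all $N\ge k^4$,*
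$$
e(N)=\Theta\!\left(\frac{k^2}{\sqrt{s\log(2k/s)}}\right),\qquad e_0(N)=\Theta\!\left(\frac{k^2}{\sqrt s}\right).
$$
*Intervals, octagons and the baseline have error $\Theta(k^2)$. The lower bounds hold for all pairings simultaneously.*

*Proof.* See Appendix D.

On almost every such layer, a polyhedron needs size $2^{\Omega(k)}$ to come within a constant factor of the semidefinite cover.

## 7 Proof of the Lower Bound

We show that a small cover has error at least $c|m|_1/\log N$ for every interaction matrix $m$. Direct covers admit a short probabilistic argument. For general covers, we write the slack in (3) as a short sum of non-negative products. We then apply a linear functional that is almost non-negative on each product, but would be negative on the slack if the error were too small.

### 7.1 Direct Covers

**Lemma 1.** *A direct cover $Q$ of size $N$ satisfies $\operatorname{err}(Q)\ge|m|_1/(4\sqrt{2\log(2N)})$ for every interaction matrix $m$.*

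*Proof.* Put $p=\log(2N)$ and $\varepsilon=1/(2\sqrt{2p})$. For uniform signs $v_j$, let $H^*_{ij}=(H_0)_{ij}+\varepsilon|m_{ij}|v_j$.

Consider a constraint $\langle A,H\rangle\le\beta$ of $Q$. By (2), $\beta-\langle A,H_0\rangle\ge\|A\circ m\|_{\infty\to1}$. Khintchine's inequality on each row, followed by (1), bounds the $L^p$ norm of $\langle A,H^*-H_0\rangle$ by
$$
\varepsilon\sqrt p\sum_i\|(A\circ m)_i\|_2\le\tfrac12\|A\circ m\|_{\infty\to1}.
$$
The constraint thus fails with probability at most $2^{-p}=1/(2N)$. An equation valid on $Q$ has $A\circ m=0$ by (2), so it never fails. Hence $H^*\in Q$ for some $v$. Now (3) with $u=\mathbf1$ gives $\varepsilon|m|_1\le2\operatorname{err}(Q)$. ∎

### 7.2 An Almost Non-Negative Functional

In this subsection, functions are defined on $\mathbb R^d$ with the standard Gaussian measure, and $\|f\|$ is the $L^2$ norm. We write $\hat f(\alpha)$, for $\alpha\in\mathbb N^d$, for coefficients in the orthonormal Hermite basis [6]. Fix a positive multiple $R$ of 50, put $\theta=\sqrt{1-1/R}$, and let
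$$
Tf(x)=\mathbb E f(\theta x+G/\sqrt R),
$$
where $G$ is standard Gaussian. We use the identities
$$
\widehat{Tf}(\alpha)=\theta^{|\alpha|}\hat f(\alpha),\qquad
\widehat{\partial_if}(\alpha)=\sqrt{\alpha_i+1}\,\hat f(\alpha+e_i).\tag{4}
$$
The second holds for continuously differentiable $f$ with $f,\partial_if\in L^2$.

**Lemma 2.** *Let $f\ge0$, $\|f\|=1$ and $p=Tf$. There is a continuously differentiable $f_*$ such that $0\le f_*\le p$ and $|\nabla f_*|\le\sqrt R\,p$ pointwise, and*
$$
\|p-f_*\|^2\le\tfrac12(1-\|p\|^2).
$$

*Proof.* Let $X'=\theta x+G'/\sqrt R$ and $X''=\theta x+G''/\sqrt R$, with $G',G''$ independent standard Gaussians. Define
$$
f_*(x)=\mathbb E\min(f(X'),f(X'')).
$$
Then $0\le f_*\le p$ and $p-f_*=\frac12\mathbb E|f(X')-f(X'')|$. By Cauchy–Schwarz, $(p-f_*)^2\le\frac12(T(f^2)-p^2)$. Integrating gives the norm bound.

Differentiate the Gaussian densities under the integral and use the symmetry between $X'$ and $X''$. For every unit vector $w$,
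$$
\begin{aligned}
w\cdot\nabla f_*(x)&=2\theta\sqrt R\;\mathbb E[\min(f(X'),f(X''))\,(w\cdot G')]\\
&\le2\sqrt R\;\mathbb E[f(X'')\max(w\cdot G',0)]=\sqrt{2R/\pi}\;p(x).
\end{aligned}
$$
This proves the gradient bound. ∎

For $0\le t\le R$, let $\mathcal L_t$ be the set of linear functionals $\ell$ on $\mathbb R[z_1,\dots,z_d]$ such that:

1. $|\ell(z^\alpha)|\le1$ for all $\alpha$, and $\ell(z^\alpha)=0$ when $|\alpha|>R$;
2. $\ell$ is non-negative on every product of at most $t$ factors of the form $1\pm z_i$, including the empty product.

For a polynomial $P$, write $P\ell$ for the functional $P'\mapsto\ell(PP')$. If $\ell\in\mathcal L_{t+1}$, then $\ell$ and $\frac12(1\pm z_i)\ell$ belong to $\mathcal L_t$.

Put $\eta_t=\theta^{2t}/(100R)$ and $j^{(a)}=j(j+1)\cdots(j+a-1)$, with $j^{(0)}=1$. For integers $0\le j\le R$, define the finite sum
$$
B^\ell_{t,j}(f,h)=\sum_\alpha\eta_t^{|\alpha|}\,j^{(|\alpha|)}\,\ell(z^\alpha)\,\hat f(\alpha)\hat h(\alpha).
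$$
Since $j^{(a)}-(j-1)^{(a)}=a\,j^{(a-1)}$ for $a\ge1$, the identities (4) give
$$
B^\ell_{t+1,j}(f,h)=B^\ell_{t,j}(Tf,Th),\tag{5}
$$
$$
B^\ell_{t,j}(f,h)=B^\ell_{t,j-1}(f,h)+\eta_t\sum_iB^{z_i\ell}_{t,j}(\partial_if,\partial_ih).\tag{6}
$$

**Lemma 3.** *For $\ell\in\mathcal L_t$ and non-negative $f,h\in L^2$,*
$$
B^\ell_{t,j}(f,h)\ge-10^j\,0.9^t\,\|f\|\|h\|.
$$

*Proof.* If $j=0$, the left side is $\ell(1)\,\mathbb Ef\,\mathbb Eh\ge0$. If $t=0$, every coefficient of $\hat f(\alpha)\hat h(\alpha)$ has absolute value at most one, so Cauchy–Schwarz suffices.

Assume the claim for $t$ and all $j$. Take $\ell\in\mathcal L_{t+1}$, $j\ge1$, and $\|f\|=\|h\|=1$. Write $B=B^\ell_{t,j}$, $\nu=10^j0.9^t$, $p=Tf$ and $q=Th$. The functions $p,q$ are strictly positive and have norm at most one. By (5), we must show $B(p,q)\ge-0.9\nu$.

With $f_*,h_*$ from Lemma 2,
$$
B(p,q)=B(p-f_*,q)+B(f_*,q-h_*)+B(f_*,h_*).
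$$
By induction, the first two terms sum to at least
$$
-\frac\nu{\sqrt2}\Bigl(\sqrt{1-\|p\|^2}\,\|q\|+\|p\|\sqrt{1-\|q\|^2}\Bigr)\ge-\frac\nu{\sqrt2}.
$$
Apply (6) to the third term, and write $f_i=\partial_if_*$ and $h_i=\partial_ih_*$. Induction with $j-1$ gives
$$
B(p,q)\ge-\frac\nu{\sqrt2}-\frac\nu{10}+\eta_t\sum_iB^{z_i\ell}_{t,j}(f_i,h_i).\tag{7}
$$

We bound the last sum in two steps. First, splitting $f_i,h_i$ into positive and negative parts gives
$$
B^{z_i\ell}_{t,j}(f_i,h_i)+B(|f_i|,|h_i|)
=\sum_{a,b\in\{+,-\}}B^{(1+abz_i)\ell}_{t,j}(f_i^a,h_i^b)
\ge-4\nu\|f_i\|\|h_i\|.
$$
Here we used induction for $\frac12(1\pm z_i)\ell$, together with $\|f_i^+\|+\|f_i^-\|\le\sqrt2\|f_i\|$ and its analogue for $h_i$. The gradient bounds imply $\sum_i\|f_i\|\|h_i\|\le R$. Hence
$$
\sum_iB^{z_i\ell}_{t,j}(f_i,h_i)\ge-4R\nu-\sum_iB(|f_i|,|h_i|).\tag{8}
$$

Second, let $\phi,\psi$ be measurable functions with values in $[-1,1]$. Then
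$$
2B(p,q)-2B(p\phi,q\psi)=B(p(1+\phi),q(1-\psi))+B(p(1-\phi),q(1+\psi))\ge-4\nu.
$$
The inequality follows from induction and Cauchy–Schwarz, since $(1+\phi)^2+(1-\phi)^2\le4$ and likewise for $\psi$. So the bilinear form $(\phi,\psi)\mapsto B(p\phi,q\psi)$ has norm at most $B(p,q)+2\nu$ on $L^\infty\times L^\infty$.

This form has an integrable kernel, so Grothendieck's inequality extends to it by approximation with simple functions. The vectors $(|f_i|/(\sqrt R\,p))_i$ and $(|h_i|/(\sqrt R\,q))_i$ have length at most one at every point. Therefore
$$
\sum_iB(|f_i|,|h_i|)\le2R\,(B(p,q)+2\nu).\tag{9}
$$

Combining (7)–(9) with $\eta_tR\le0.01$ yields
$$
(1+2\eta_tR)\,B(p,q)\ge-\bigl(1/\sqrt2+0.1+0.08\bigr)\nu\ge-0.9\nu.
$$
Thus $B(p,q)\ge-0.9\nu$. ∎

### 7.3 Covers with Auxiliary Variables

**Lemma 4.** *Let $Q$ be a cover of size $N$, let $m$ be an interaction matrix, and put $R=100\lceil\log N\rceil$. Let $A$ be a $k\times k'$ matrix with $A_{ij}m_{ij}\ge0$ for all $i,j$. Suppose every submatrix of $A$ with at most $R$ rows and at most $R$ columns has spectral norm at most one. Then*
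$$
\operatorname{err}(Q)\ge10^{-10}\sum_{ij}m_{ij}A_{ij}.
$$

*Proof.* We may assume that $E=\operatorname{err}(Q)$ is finite. Put $d=k+k'$.

*Factoring the slack.* By (3), the affine function $2E-u^T(H-H_0)v$ is non-negative on $Q$ for all sign vectors $u,v$. By Farkas' lemma, on the polyhedron defining $Q$ it equals a non-negative combination of the constant 1 and the slacks of the $N$ inequalities. Fix one such combination for each $(u,v)$. Evaluate it at a fixed preimage of each point $H_0+m\circ\xi\zeta^T$ from (2).

For $x,y\in\mathbb R^d$, take $(\xi,\zeta)=\operatorname{sgn}x$ and $(u,v)=\operatorname{sgn}y$, with $\operatorname{sgn}0=1$. Writing $\chi_{ij}(x)=\operatorname{sgn}(x_i)\operatorname{sgn}(x_{k+j})$, we obtain non-negative functions $f^{(r)},h^{(r)}$ with
$$
2E-\sum_{ij}m_{ij}\chi_{ij}(x)\chi_{ij}(y)=\sum_{r=0}^Nf^{(r)}(x)h^{(r)}(y).\tag{10}
$$
The left side is at most $4E$ by (3). Hence $\|f^{(r)}\|\|h^{(r)}\|\le4E$ for each $r$.

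*Choosing the functional.* Every principal submatrix of $\left[\begin{smallmatrix}I&A\\A^T&I\end{smallmatrix}\right]$ of order at most $R$ is positive semidefinite. On each set of at most $R$ coordinates, take the signs of a centred Gaussian with that covariance. These distributions agree on common coordinates.

For $|\alpha|\le R$, let $\ell(z^\alpha)$ be the expectation of $z^\alpha$ under them, and set $\ell(z^\alpha)=0$ otherwise. On a product of at most $R$ factors $1\pm z_i$, the value of $\ell$ is the expectation of a non-negative variable. So $\ell\in\mathcal L_R$.

*Evaluating both sides.* Put $B=B^\ell_{R,R/50}$. The sign function has only odd Hermite coefficients, and its first is $\sqrt{2/\pi}$. For odd $a,b$ with $a+b\le R$, Sheppard's formula gives $\ell(z_i^az_{k+j}^b)=(2/\pi)\arcsin A_{ij}$. Consequently
$$
B(\chi_{ij},\chi_{ij})=\kappa\arcsin A_{ij},
$$
where $\kappa$ is a sum of non-negative terms that does not depend on $i,j$. Since $\theta^{2R}\ge1/3$, the term $a=b=1$ gives
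$$
\kappa\ge(2/\pi)^3(\eta_RR/50)^2\ge(2/\pi)^3/15000^2>10^{-9}.
$$

Apply $B$ termwise to (10). This is legitimate because $B$ is integration against a polynomial kernel. We have $B(1,1)=1$ and $10^{R/50}0.9^R\le e^{-R/20}$, so Lemma 3 gives
$$
2E-\kappa\sum_{ij}m_{ij}\arcsin A_{ij}\ge-4E(N+1)e^{-R/20}\ge-E.
$$
Finally, $m_{ij}\arcsin A_{ij}\ge m_{ij}A_{ij}$ because the signs agree. ∎

### 7.4 Proof of Theorem 1

Choose every node of a selection independently and uniformly from its group. For $a\in P_i$ and $b\in P'_j$,
$$
(\Pi W\Pi')_{ab}=\mathbb E[4m_{ij}\mid a_i^+=a,\ b_j^+=b].
$$
Thus $|\Pi W\Pi'|_1\le4g^2\,\mathbb E|m|_1$. Fix a selection whose $|m|_1$ is at least this expectation.

The sets $\bar H+\mathrm{Row}$ and $\bar H+\mathrm{Col}$ consist of mergings. Also, $\Phi(X)_{ij}=\frac14\sum_{a\in P_i,b\in P'_j}(\Pi W\Pi')_{ab}X_{ab}$. Error is subadditive under sums of sets, so
$$
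\operatorname{err}(Z)\le2\operatorname{err}(S)+\tfrac12|\Pi W\Pi'|_1\le2\operatorname{err}(Q)+2g^2|m|_1.
$$
Lemma 4 with $A_{ij}=\operatorname{sgn}(m_{ij})/R$ gives $|m|_1\le C\log N\cdot\operatorname{err}(Q)$. For direct covers, Lemma 1 gives the same with $\sqrt{\log N}$. ∎

## 8 Related Work

The closest work is that of Sotoudeh and Thakur [3], whose algorithm we study, and its interval predecessor [2]. Other merging schemes appear in [8, 9]. We are not aware of earlier published trade-offs between the size and precision of their weight sets. The barriers in [10, 11] concern abstractions of node values in a network with fixed weights.

The factorization (10) is Yannakakis's method [12], developed for approximations by Braun et al. [13], who also separate linear from semidefinite descriptions. Fawzi [14] proves lower bounds for polyhedral approximations of the semidefinite cone. The idea of turning locally consistent distributions into bounds on all linear programs is due to Chan et al. [15] and was strengthened by Kothari, Meka and Raghavendra [16]. Their results enlarge the instance polynomially. Lemma 4 follows this approach, but needs its own proof because the layer is given and only the tests $u^THv$ are available. The recent exponential bounds in [17, 18] treat problems that are also hard for semidefinite programs, whereas Theorem 2 shows that ours is not.

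The slack in (10) is an XOR function. For Walsh layers it is built from the XOR-lifted Forrelation function. Girish, Raz and Tal [19] bound the relevant level-two Fourier mass one rectangle at a time, which corresponds to $\log^2N$ in our setting. Girish et al. [20] work in Gaussian space, as we do, and improve the exponent to $3/2$ for communication protocols, up to logarithms of the dimension. We obtain the optimal exponent 1 for exact non-negative factorizations. This does not settle their conjecture about protocols.

Several other ingredients are borrowed. Rounding local Gaussians comes from Charikar, Makarychev and Makarychev [21]. Theorem 2 applies Grothendieck's inequality as Alon and Naor do [5], and a related relaxation certifies robustness in [22]. Our upper bounds use local distributions to certify spectral estimates, in the spirit of O'Donnell and Schramm [23]. Grouping columns by short patterns goes back to Lupanov [24].

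## 9 Conclusion and Future Directions

For groups of bounded size, the precision that polyhedral domains add to the baseline is at most logarithmic in their size, and this is tight. A semidefinite domain avoids the limit and is within a constant factor of optimal.

The results are asymptotic, and the constant in Lemma 4 is far too small to say anything at practical widths. They concern weight sets that contain the mergings, so they do not exclude ANNs built by a different rule. A small semidefinite weight set also does not make verification of the whole ANN polynomial. Two questions remain: the optimal dependence on $g$ in Theorems 1 and 2, and how much the semidefinite cover gains on trained networks.

## A Proof of Theorem 2

The set $\mathcal E$ is convex and contains all rank-one sign matrices, which gives the first inclusion.

Put $K=\operatorname{conv}S-\bar H$. Both Row and Col lie in $K$. For a sign vector $\xi$, the entries of $\Pi\xi$ on a group of size $r\le g$ have absolute value at most $2(r-1)/r$. Hence $x^\pm=\bar x\pm\Pi\xi/(2(g-1))$ are admissible in Definition 1. Define $y^\pm$ from a sign vector $\zeta$ in the same way.

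The average of the mergings for $(x^+,y^+)$ and $(x^-,y^-)$ is $\bar H+\Phi(\xi\zeta^T)/(g-1)^2$. Thus $\Phi(\xi\zeta^T)\in(g-1)^2K$. By Grothendieck's inequality and separation, $\mathcal E\subseteq2\operatorname{conv}\{\xi\zeta^T\}$. Since $K$ is convex,
$$
Q(\mathcal E)-\bar H\subseteq K+K+2(g-1)^2K=\lambda K.\qquad∎
$$

## B Two Constructions of Covers

**Lemma 5.** *Suppose $k'=k$, and divide the merged matrix into $\lceil k/t\rceil^2$ tiles with sides at most $t$. If every tile of every $H\in S$ has $\infty\to1$ norm at most $b$, there is a direct cover of size $\lceil k/t\rceil^24^t$ and error at most $2b\lceil k/t\rceil^2$.*

*Proof.* Impose $u^TH_{\rm tile}v\le b$ for each tile and all sign vectors $u,v$ on it. Sum over the tiles. ∎

For a symmetric $n\times n$ matrix $G$ and $t\le n$, let $G^{\rm off}$ be $G$ with its diagonal set to zero. Define
$$
\beta_t(G)=\operatorname{tr}G+n\sqrt{2n/t}\,\|G^{\rm off}\|.
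$$

**Lemma 6.** *Let $A=\sum_{\tau=1}^rp_\tau q_\tau^T$ be an $n\times n$ matrix, where each $p_\tau,q_\tau$ has at most $t$ non-zero entries. Put $G_1=\sum_\tau p_\tau p_\tau^T$ and $G_2=\sum_\tau q_\tau q_\tau^T$. There is a polytope $\mathcal X$ of size $(r+4n^2)4^t$ that contains $xy^T$ for all $x,y\in[-1,1]^n$ and satisfies*
$$
|u^T(A\circ X)v|\le\sqrt{\beta_t(G_1)\beta_t(G_2)}\qquad(X\in\mathcal X,\ u,v\in[-1,1]^n).
$$

*Proof.* Take sign variables $\xi_1,\dots,\xi_n,\zeta_1,\dots,\zeta_n$. Divide each side into $\lceil n/t\rceil$ strips of at most $t$ variables. Introduce a probability distribution on each of the following sets of variables:

- the union of the supports of $p_\tau$ and $q_\tau$, for each $\tau$;
- the union of a strip and one arbitrary variable.

Require any two distributions to have the same marginal on their common variables. The only inequalities say that probabilities are non-negative, which gives the stated size. Every pair of variables has a well-defined joint distribution. Let $\mathcal X$ consist of the resulting matrices $X_{ab}=\mathbb E\xi_a\zeta_b$. Point masses give all rank-one sign matrices, and convexity gives all $xy^T$.

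By Cauchy–Schwarz,
$$
|u^T(A\circ X)v|^2\le\Bigl(\sum_\tau\mathbb E\langle p_\tau,u\circ\xi\rangle^2\Bigr)\Bigl(\sum_\tau\mathbb E\langle q_\tau,v\circ\zeta\rangle^2\Bigr).
$$
The first factor equals $\sum_{a,a'}(G_1)_{aa'}u_au_{a'}\mathbb E\xi_a\xi_{a'}$. Its diagonal terms contribute at most $\operatorname{tr}G_1$. The other terms with $a$ in a strip $I$ contribute at most
$$
\mathbb E\sum_{a'}\Bigl|\sum_{a\in I}(G_1^{\rm off})_{aa'}u_a\xi_a\Bigr|\le\sqrt{n|I|}\,\|G_1^{\rm off}\|,
$$
where the expectation is under the common marginal on $I$. Since $\sum_I\sqrt{|I|}\le\sqrt{2n^2/t}$, the first factor is at most $\beta_t(G_1)$. The second is treated identically. ∎

## C Proof of Theorem 3 and Corollary 1

Selecting both nodes of each pair gives $m=2\sigma_k$. Every binary merging has spectral norm $2\sqrt k$, so $\operatorname{err}(S)\le4k^{3/2}$. By (1)–(3), every cover has error at least $\frac12\|m\|_{\infty\to1}\ge k^{3/2}/\sqrt2$. Together with Theorem 1, this proves the lower bounds.

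For direct covers, let $t$ be the largest power of two at most $s/10$. The aligned $t\times t$ tiles of $\sigma_k$ are $\pm\sigma_t$. Lemma 5 applies with $b=2t^{3/2}$ and gives error at most $4k^2/\sqrt t$.

For general covers, let $t$ be the largest power of two at most $\min(s/10,\sqrt k)$. Write $\sigma_k=\sigma_t\otimes\sigma_t\otimes\sigma_{k/t^2}$, with rows $(a,b,w)$ and columns $(a',b',w')$. For each $\tau=(b,w,a',w')$, set
$$
p_\tau(a,b,w)=\sigma_t(a,a'),\qquad q_\tau(a',b',w')=\sigma_t(b,b')\,\sigma_{k/t^2}(w,w').
$$
Here only $a$ and $b'$ vary, and all other entries are zero. Then $\sigma_k=\sum_\tau p_\tau q_\tau^T$ has $(k/t)^2$ terms, and orthogonality of $\sigma_t$ gives $G_1=G_2=(k/t)I$. By Lemma 6, the cover $\{2\sigma_k\circ X:X\in\mathcal X\}$ has error at most $4k^2/t$.

Both covers have size $O(k^2N^{1/5})\le N$. This proves Theorem 3.

For the corollary, $\|\sigma_kx\|_1\le k^{3/2}$ on the cube. Here $\bar H=0$ and $\mathrm{Row}=\mathrm{Col}=\{0\}$, so Appendix A gives $Q(\mathcal E)\subseteq2\operatorname{conv}S$. Hence $U(Q(\mathcal E))\le8k^{3/2}$.

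Every cover $Q$ contains 0, so $U(Q)\le2\operatorname{err}(Q)$. Conversely, $Q'=Q\cap(-Q)$ is a cover of size $2N$. For $H\in Q'$ and $v\in[0,1]^k$, the positive and negative parts of $Hv$ each sum to at most $U(Q)/2$. Thus $e(2N)\le\operatorname{err}(Q')\le2U(Q)$, and Theorem 3 applies. ∎

## D Proof of Theorem 4

Put $n=2k$. Each probabilistic statement below holds with probability $1-o(1)$, simultaneously over the indicated parameters.

**Lower bounds.** Hoeffding's inequality, the net bound and a union bound over the $\binom nr^2$ submatrices show that, for all $r\le n$,
$$
\text{every }r\times r\text{ submatrix of }M\text{ has norm at most }C\sqrt{r\log(2n/r)}.\tag{11}
$$
In particular $\|M\|\le C\sqrt k$, so $\operatorname{err}(S)\le Ck^{3/2}$.

For a fixed pairing, select both nodes of each pair. The entries of $m$ are then independent, lie in $\{0,\pm1,\pm2\}$, and are non-zero with probability $5/8$. At least $k^2/2$ are non-zero except with probability $e^{-k^2/32}$. There are at most $(n!)^2$ pairings, so this holds for all of them.

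Lemma 1 now gives $e_0(N)\ge ck^2/\sqrt{\log N}$. Intervals and octagons have error between $2|m|_1$ and $4k^2$ by Example 1. The baseline has error between $2|m|_1$ and $2|m|_1+2\operatorname{err}(S)$. All three are $\Theta(k^2)$.

An $r\times r$ submatrix of $m$ equals $V_1^TM'V_2$, where $M'$ is a $2r\times2r$ submatrix of $M$ and $V_1,V_2$ have orthonormal columns. Take $r=\min(R,k)$, with $R$ as in Lemma 4. Then $s\le r\le200s$. By (11), Lemma 4 applies to $A=m/(C\sqrt{r\log(2k/r)})$ and gives
$$
e(N)\ge\frac{ck^2}{\sqrt{s\log(2k/s)}}.
$$
The case $s=k$ also supplies the remaining lower bounds on $e_0(N)$ and $\operatorname{err}(S)$.

**Upper bound for direct covers.** Put $t=\lfloor s/10\rfloor$, so that $t\ge c\log k$. Fix a tiling for each such $t$ in advance. A tile corresponds to a submatrix of $M$ with sides at most $2t$. By Hoeffding's inequality and a union bound over sign vectors, tiles and $t$, these submatrices all have $\infty\to1$ norm at most $Ct^{3/2}$. Lemma 5 gives $e_0(N)\le Ck^2/\sqrt s$.

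**Upper bound for general covers.** Keep this $t$ and put
$$
L=\max\bigl(1,\lfloor\tfrac18\log(n/t)\rfloor\bigr).
$$
Then $L\ge c\log(2k/s)$ and $L4^L\le C\sqrt{n/t}$. Append fewer than $L$ independent random sign rows to $M$, and split the rows into $K=\lceil n/L\rceil$ sets of size $L$.

For each such set $I$ and each $p\in\{\pm1\}^I$ with first entry 1, define $\chi_{I,p}\in\{0,\pm1\}^n$ as follows. Its $j$th entry is $\pm1$ if column $j$ restricts to $\pm p$ on $I$, and zero otherwise. Extend $p$ by zeros and discard the appended rows. Then
$$
M=\sum_{I,p}p\,\chi_{I,p}^T,\qquad\sum_{I,p}pp^T=2^{L-1}I_n.
$$
Let $Y$ be the matrix with columns $\chi_{I,p}$. Each row of $Y$ has exactly $K$ non-zero entries. We need two facts, for each of the $O(\log n)$ possible values of $L$.

1. Every $\chi_{I,p}$ has at most $4n/2^L$ non-zero entries. Their number is binomial with mean $2n/2^L\ge n^{7/8}$, so this follows from Chernoff's bound.
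2. $\|Y\|^2\le Cn2^L$. Given their positions, the non-zero entries of $Y$ are independent uniform signs. The net bound therefore applies, with dimensions $n$ and $K2^{L-1}$.

It remains to make the vectors $\chi_{I,p}$ sparse. Choose a power of two $d$ with $4n/2^L\le d<8n/2^L$, and note that $t\le d$. Label the support of each $\chi_{I,p}$ injectively by elements of the field $\mathbb F_d$. Let $J$ range, with multiplicity, over the $\omega=d(d-1)$ images of a fixed $t$-subset of $\mathbb F_d$ under invertible affine maps. Each element lies in a fraction $\rho=t/d$ of these sets. Each pair lies in a fraction $\rho_2=t(t-1)/\omega\le\rho^2$.

Write $\chi_{I,p}^J$ for $\chi_{I,p}$ with the entries labelled outside $J$ set to zero. Apply Lemma 6 to
$$
M=\sum_{I,p,J}\frac{p}{\sqrt\omega}\left(\frac{\chi_{I,p}^J}{\rho\sqrt\omega}\right)^T.
$$
There are at most $16n^3$ terms. All vectors have at most $t$ non-zero entries, since $L\le t$ for large $k$.

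We have $G_1=2^{L-1}I_n$, so $\beta_t(G_1)=n2^{L-1}$. The diagonal entries of $G_2$ equal $K/\rho$, and
$$
G_2^{\rm off}=(\rho_2/\rho^2)(YY^T-KI_n).
$$
Since $K\le\|Y\|^2$, this matrix has norm at most $\|Y\|^2$. Therefore
$$
\beta_t(G_2)\le\frac{nKd}{t}+Cn^22^L\sqrt{n/t}\le\frac{Cn^3}{tL2^L}.
$$

Let $\mathcal X$ be the polytope given by Lemma 6. The set $\Psi(\mathcal X)$ contains every merging and has size $O(k^3N^{1/5})\le N$. Moreover, $u^T\Psi(X)v=2\tilde u^T(M\circ X)\tilde v$, where $\tilde u,\tilde v$ repeat each coordinate across its pair. Hence
$$
e(N)\le4\sqrt{\beta_t(G_1)\beta_t(G_2)}\le\frac{Cn^2}{\sqrt{tL}}\le\frac{Ck^2}{\sqrt{s\log(2k/s)}}.\qquad∎
$$
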